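# Approximability thresholds for optimized Bonferroni approximations of joint chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimized Bonferroni approximation of a joint chance constraint with $I$ uncertain rows selects a decision together with a division of the risk budget $\epsilon$ among the rows. This problem is NP-hard, and dividing the budget equally can waste a factor $I$ of it. We determine how much of this loss can be avoided in polynomial time, for a linear objective over a polytope and a fixed $\epsilon<1/2$. An algorithm has *risk factor* $K$ if its solution is feasible at level $\epsilon$ and costs no more than the optimum at level $\epsilon/K$. Suppose that the expected slack of each row is positive and varies by at most a factor $\kappa$ over the polytope. For fixed $\kappa>1$, the threshold for $K$ is
$$\frac{(\kappa+1)^2}{4\kappa}\quad\text{for rows with known means and covariances},\qquad \frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\ln\kappa}\quad\text{for Gaussian rows}.$$
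Every larger factor is attained in polynomial time, for any number of rows, and every smaller factor is NP-hard to attain. When $\kappa$ grows with $I$, the best factors have order $\min\{\kappa,I/\log I\}$ and $\min\{\kappa/\log\kappa,I/\log I\}$, respectively. These lower bounds assume the randomized exponential time hypothesis. Under that hypothesis, the guarantee of equal division on unrestricted instances can be improved by a factor of order $\log I$ and no more. For separable ambiguity sets, all of these thresholds apply to the distributionally robust joint chance constraint itself.

**Mathematics Subject Classification** 90C15 · 90C60 · 68Q17

## 1 Introduction

### 1.1 Setting

Consider the program
$$\min_{x\in S}\ c^\top x\quad\text{s.t.}\quad \inf_{\mathbb P\in\mathcal P}\mathbb P\left\{a_i(x)^\top\xi_i\le b_i(x),\ \forall i\in[I]\right\}\ge1-\epsilon. \tag{1}$$
Here $[I]=\{1,\dots,I\}$, the set $S\subseteq\mathbb R^n$ is a polytope given by linear inequalities, the maps $a_i,b_i$ are affine, and $\mathcal P$ is a family of distributions. All data are rational. Throughout, $\epsilon\in(0,1/2)$ is a fixed rational number.

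Let $\mathcal D_i$ be the family of marginal laws of $\xi_i$. The *risk* of row $i$ is
$$r_i(x):=\sup_{\mathbb P_i\in\mathcal D_i}\mathbb P_i\{a_i(x)^\top\xi_i>b_i(x)\}.$$
The optimized Bonferroni approximation replaces the chance constraint in (1) with membership in
$$Z_B(\epsilon):=\Big\{x:\ \sum_{i\in[I]}r_i(x)\le\epsilon\Big\}.$$
The union bound shows that this replacement is safe. Xie, Ahmed and Jiang [25, Theorem 3] proved that it is exact when the ambiguity is *separable*, meaning that the rows use disjoint random vectors and $\mathcal P$ contains every coupling of laws from $\mathcal D_1,\dots,\mathcal D_I$.

Even deciding whether $S\cap Z_B(\epsilon)$ is nonempty is NP-hard (see [25] and Theorem 4 below). A general guarantee must therefore give up part of the risk budget.

**Definition 1** An algorithm has *risk factor* $K\ge1$ if it either reports failure or returns a point $\hat x\in S\cap Z_B(\epsilon)$, and if, whenever $S\cap Z_B(\epsilon/K)\neq\emptyset$, it returns a point with
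$$c^\top\hat x\le c^\top x\qquad\forall x\in S\cap Z_B(\epsilon/K).$$
A randomized algorithm must meet these requirements with probability at least $2/3$.

The classical rule $r_i(x)\le\epsilon/I$ has risk factor $I$. To describe when one can do better, let $\mu_i$ be the mean of $\xi_i$, and call
$$w_i(x):=b_i(x)-\mu_i^\top a_i(x)$$
the *margin* of row $i$.

**Definition 2** An instance has *margin ratio at most* $\kappa$ if there are $\ell_i>0$ such that $\ell_i\le w_i(x)\le\kappa\ell_i$ for all $x\in S$ and $i\in[I]$.

We take $\kappa$ rational, and we compute $\ell_i=\min_{x\in S}w_i(x)$ by linear programming. Different rows may have unrelated scales $\ell_i$, and the variance of a row is unrestricted.

### 1.2 Related literature

Nemirovski and Shapiro [16, Remark 2.1] asked whether the division of the risk budget can be optimized efficiently. The closest work to ours is [25], which studies rows specified by two moments or by marginal distributions. It proves strong NP-hardness in general. It also proves convexity, for suitable ranges of $\epsilon$, when either all $a_i$ or all $b_i$ are constant. A related convexity theorem for independent rows appears in [13]. These results give no approximation guarantee outside the convex cases.

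In control, the problem is called risk allocation and is treated by iterative methods and tailored reformulations [4,17,18]. The behavior of Bonferroni approximations as $\epsilon\to0$ is analyzed in [10]. The scenario approach [9] gives guarantees that deteriorate with the number of variables. For the related problem of violating as few linear relations as possible, almost polynomial inapproximability factors were established in [1,2]. We are not aware of earlier matching upper and lower bounds for risk allocation.

Several of our tools are classical. The relaxation in Lemma 3 follows the disjunctive construction of convex envelopes of Tawarmalani and Sahinidis [23]. The two thresholds are the Kantorovich constant and Specht's ratio from the theory of reverse mean inequalities [21]. Lemma 4 combines the connection between two-prover games and quadratic programming [6,12] with a long code [5]. Section 5 uses local distributions in the manner of Sherali and Adams [20], lossless condensers [22], and gap amplification by dispersers as in [24]. Saving a logarithmic factor by a polynomial amount of search is also a familiar device; see [8].

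### 1.3 Contributions

1. For every fixed margin ratio $\kappa$, we give polynomial-time algorithms with any risk factor above an explicit constant $\Gamma_\alpha(\kappa)$ (Theorem 2). The parameter $\alpha$ describes the tail of the row model, and the constant is independent of $I$, $n$ and $\epsilon$. Both $a_i$ and $b_i$ may depend on $x$. For moment information, a single second-order cone program comes within an additive $\epsilon$ of this constant (Theorem 1).
2. We prove that every risk factor below $\Gamma_\alpha(\kappa)$ is NP-hard to attain (Theorem 4). Theorems 2 and 4 cover all row models satisfying (A1)–(A3) below, including moment, Gaussian and Student models.
3. For the moment and Gaussian models, we attain a risk factor of order $\min\{\Gamma_\alpha(\kappa),I/\log I\}$ uniformly in $\kappa$ (Theorem 5). Under the randomized exponential time hypothesis, this order is optimal for every polynomial-time computable growth rate $\kappa(I)\to\infty$ (Theorem 6). The threshold for unrestricted instances is then $\Theta(I/\log I)$.

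Table 1 gives some values. For example, if the margins of Gaussian rows can double, then about $94\%$ of the risk budget can be used effectively, however many rows there are. No larger share can be guaranteed in polynomial time unless P = NP.

**Table 1** Thresholds for the risk factor, rounded

| Margin ratio $\kappa$ | 2 | 5 | 10 | 100 |
|---|---|---|---|---|
| Mean and covariance | 1.125 | 1.800 | 3.025 | 25.50 |
| Gaussian | 1.061 | 1.367 | 1.857 | 8.29 |

## 2 Row models and threshold constants

### 2.1 Row models

A *row model* assigns a family $\mathcal D_i$ to each mean $\mu_i$ and matrix $\Sigma_i\succ0$. Write $\sigma_i(x):=\sqrt{a_i(x)^\top\Sigma_i a_i(x)}$. We fix a row model with the following properties.

**(A1)** There is a $C^2$ function $U:(0,1/2)\to(0,\infty)$ with $U'>0$ such that, for all $s\in(0,1/2)$,
$$r_i(x)\le s\iff\sigma_i(x)\le U(s)\,w_i(x).$$

**(A2)** For some $\alpha\in[0,1)$, the function $E(s):=sU''(s)/U'(s)$ tends to $\alpha-1$ as $s\downarrow0$.

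**(A3)** For each fixed $\delta\in(0,1)$ and each rational $s\in(0,\epsilon]$, a rational number in $[U((1-\delta)s),U(s)]$ can be computed in time polynomial in $1/s$ and the encoding length of $s$.

Thus $1/U(s)$ is the usual safety factor, and (A2) is a von Mises condition on the tail. In the following examples, (A3) holds by bisection on the tail function.

**Example 1** (*Moment model*) Let $\mathcal D_i$ contain all laws with mean $\mu_i$ and covariance $\Sigma_i$. Then (A1) holds with $U(s)=\sqrt{s/(1-s)}$, and $r_i=\sigma_i^2/(\sigma_i^2+w_i^2)$ when $w_i>0$ [11]. We have
$$E(s)=-\frac12+\frac{3s}{2(1-s)}, \tag{2}$$
so $\alpha=1/2$. □

**Example 2** (*Gaussian model*) Let $\mathcal D_i=\{\mathcal N(\mu_i,\Sigma_i)\}$, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. With $z=\Phi^{-1}(1-s)$, we have $U(s)=1/z$ and $E(s)=-s(z^2-2)/(z\varphi(z))$. The Mills bounds $z\varphi(z)/(1+z^2)\le s\le\varphi(z)/z$ give
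$$-1\le E(s)\le-1+\frac3{1+z^2}\qquad\text{when }z^2\ge2. \tag{3}$$
Hence $\alpha=0$. □

For Student rows with a fixed integer number $d\ge2$ of degrees of freedom and scale matrices $\Sigma_i$, the same computation gives $\alpha=1/d$.

### 2.2 The threshold constants

Fix $\kappa>1$. For $\theta\in[0,1]$ put $w=1-\theta+\theta\kappa$, and define
$$G_\alpha(\theta):=\left[\frac{\big(1-\theta+\theta\kappa^{1/(1-\alpha)}\big)^{1-\alpha}}{w}\right]^{1/\alpha}\quad(0<\alpha<1),\qquad G_0(\theta):=\frac{\kappa^{\theta\kappa/w}}{w}.$$
Set
$$\Gamma_\alpha(\kappa):=\max_{\theta\in[0,1]}G_\alpha(\theta).$$
Note that $G_\alpha(0)=G_\alpha(1)=1$.

**Lemma 1** *The map $\alpha\mapsto\Gamma_\alpha(\kappa)$ is continuous on $[0,1)$, and*
$$\Gamma_{1/2}(\kappa)=\frac{(\kappa+1)^2}{4\kappa},\qquad\Gamma_0(\kappa)=\frac{(\kappa-1)\kappa^{1/(\kappa-1)}}{e\ln\kappa}.$$
*Moreover, for $\beta\in(0,1)$,*
$$\Gamma_\beta(\kappa)\le\kappa\qquad\text{and}\qquad\Gamma_\beta(\kappa)\le\max\Big\{2,\ \kappa\Big(\frac1{\ln\kappa}+\frac\beta{1-\beta}\Big)\Big\}. \tag{4}$$

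*Proof* The function $(1-\alpha)\ln(1-\theta+\theta\kappa^{1/(1-\alpha)})-\ln w$ is smooth in $(\alpha,\theta)$. It vanishes at $\alpha=0$, where its $\alpha$-derivative is $\ln G_0(\theta)$. Hence $G$ is jointly continuous, and so its maximum over $\theta$ is continuous.

In terms of $w\in[1,\kappa]$, we have $G_{1/2}=((\kappa+1)w-\kappa)/w^2$, which is maximized at $w=2\kappa/(\kappa+1)$. Similarly, $\ln G_0=w^*(1-1/w)-\ln w$ with $w^*=\kappa\ln\kappa/(\kappa-1)\in[1,\kappa]$, and this is maximized at $w=w^*$. Substitution gives the two formulas.

For (4), put $d=\beta/(1-\beta)$ and $\Lambda=(1-\kappa^{-d})/d$. Then
$$G_\beta(\theta)=\frac\kappa w\Big[1-\frac{(1-\theta)(1-\kappa^{-d})}{w}\Big]^{1/d}\le\frac\kappa w\,e^{-(1-\theta)\Lambda/w}\le\kappa.$$
If $\theta\ge1/2$, then $\kappa/w\le2$. Otherwise $G_\beta(\theta)\le(\kappa/w)e^{-\Lambda/(2w)}\le\kappa/\Lambda$. Finally, $1-e^{-v}\ge v/(1+v)$ with $v=d\ln\kappa$ gives $1/\Lambda\le1/\ln\kappa+d$. □

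In particular, $\Gamma_{1/2}(\kappa)\sim\kappa/4$ and $\Gamma_0(\kappa)\sim\kappa/(e\ln\kappa)$ as $\kappa\to\infty$.

### 2.3 Solving the conic subproblems

The next lemma absorbs all numerical error into the risk. It lets our upper and lower bounds refer to the same model of computation, the Turing model.

**Lemma 2** *Fix a rational $\delta\in(0,1]$. Let $\mathcal L$ be a finite set of positive rationals with $(1+\delta)\max\mathcal L\le\epsilon$. Consider a system of rational linear constraints together with constraints*
$$\sigma_i(x)\le\sum_{s\in\mathcal L}U(s)\,q_{is},\qquad q_{is}\ge0,$$
*where the $q_{is}$ are variables. In time polynomial in its size and in $1/\min\mathcal L$, one can construct a rational linear system whose projection contains the original feasible set and is contained in the set obtained by replacing each $U(s)$ with $U((1+\delta)s)$.*

*Proof* By (A2), $U'$ is decreasing near zero. So on $(0,\epsilon]$ the function $U'$ is bounded away from zero, and $U$ is bounded. There is therefore a constant $c_0>0$ such that $U((1+\delta/2)s)\ge(1+\omega)U(s)$ for all $s\in\mathcal L$, where $\omega=c_0\min\mathcal L$. By (A3), compute rationals $u_s\in[U((1+\delta/2)s),U((1+\delta)s)]$.

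The second-order cone has lifted polyhedral approximations of relative accuracy $\omega$ and size polynomial in the dimension and $\log(1/\omega)$ [7]. They can be constructed with rational data [15]. Take a rational $LDL^\top$ factorization of $\Sigma_i$ and approximate the square roots of its pivots in relative error. We obtain a lifted rational polyhedron $\mathcal K_i$ with
$$\{(x,\tau):(1+\omega)\sigma_i(x)\le\tau\}\subseteq\mathcal K_i\subseteq\{(x,\tau):\sigma_i(x)\le\tau\}.$$
The constraints $(x,\sum_su_sq_{is})\in\mathcal K_i$ have both required properties. □

## 3 Algorithms for bounded margin ratios

We begin with the moment model, where a nearly optimal formulation is explicit. Given reference margins $\bar w_i>0$, define the second-order cone representable set
$$\widehat Z(\bar w):=\Big\{x:\ \exists s\ge0,\ \ \sum_is_i\le\epsilon,\ \ 2w_i(x)\ge\bar w_i,\ \ \sigma_i(x)^2\le s_i\,\bar w_i\big(2w_i(x)-\bar w_i\big)\ \ \forall i\Big\}.$$

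**Theorem 1** *In the moment model, $\widehat Z(\bar w)\subseteq Z_B(\epsilon)$. Moreover, $S\cap Z_B(\epsilon/K)\subseteq\widehat Z(\bar w)$ in each of the following cases.*

*(i) The margin ratio is at most $\kappa$, $\ \bar w_i=2\kappa\ell_i/(\kappa+1)$, and $K=\Gamma_{1/2}(\kappa)+\epsilon$.*

*(ii) Each $b_i$ is a positive constant, $\bar w_i=b_i$, and $K=1+(1+\eta)\epsilon$, where $\eta=\max_i\mu_i^\top\Sigma_i^{-1}\mu_i$.*

*Proof* For $w_i>0$,
$$\bar w_i(2w_i-\bar w_i)=w_i^2\big[1-(1-\bar w_i/w_i)^2\big]. \tag{5}$$
On $\widehat Z(\bar w)$ we therefore have $r_i\le\sigma_i^2/w_i^2\le s_i$, which proves the first claim.

Now let $x\in S\cap Z_B(\epsilon/K)$. All margins at $x$ are positive. In case (ii), this is because (A1) gives $w_i\ge0$, and $w_i=0$ would force $a_i(x)=0$ and then $w_i=b_i>0$. Hence
$$\sum_i\frac{\sigma_i^2}{w_i^2}=\sum_i\frac{r_i}{1-r_i}\le\frac{\epsilon}{K-\epsilon}.$$
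It remains to show that the bracket in (5) is at least $1/(K-\epsilon)$. In case (i), this follows from $|1-\bar w_i/w_i|\le(\kappa-1)/(\kappa+1)$. In case (ii), the Cauchy–Schwarz inequality gives
$$(1-b_i/w_i)^2=\frac{(\mu_i^\top a_i(x))^2}{w_i^2}\le\eta\,\frac{\sigma_i^2}{w_i^2}\le\frac{\eta\epsilon}{1+\eta\epsilon}.\qquad\square$$

Case (ii) is the setting of [25, Theorem 5], without that theorem's upper bound on $\epsilon$ in terms of $\eta$.

For a general row model, we let each row mix over pairs of an extreme margin and a risk level, and we charge it the average risk level. Given a finite set of levels $\mathcal L$, consider the following system in $x$, $f_i$, and a probability vector $\pi^i$ on $\{1,\kappa\}\times\mathcal L$:
$$w_i(x)=\ell_i\sum_{k,s}k\,\pi^i_{ks},\qquad\sigma_i(x)\le\ell_i\sum_{k,s}k\,U(s)\,\pi^i_{ks},\qquad f_i=\sum_{k,s}s\,\pi^i_{ks}. \tag{6}$$
It consists of linear constraints and one second-order cone constraint.

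**Lemma 3** *Let $\beta\in(0,1)$ and $\mathcal L\subset(0,1/2)$, and suppose that $E\le\beta-1$ on $(0,\max\mathcal L]$.*

*(i) If $\ell_i\le w_i(x)\le\kappa\ell_i$ and $r_i(x)\le s$ for some $s\in\mathcal L$, then (6) has a solution with $f_i=s$.*

*(ii) Every solution of (6) satisfies $r_i(x)\le\Gamma_\beta(\kappa)f_i$.*

*Proof* (i) Put all the mass on level $s$, and split it between $k=1$ and $k=\kappa$ so that the first equation holds. The inequality then follows from (A1).

(ii) Let $(W,T)$ have law $\pi^i$, and let $\theta=\mathbb P\{W=\kappa\}$. The hypothesis says that $s^{1-\beta}U'(s)$ is nonincreasing on $(0,\max\mathcal L]$. Equivalently, $v\mapsto U(v^{1/\beta})$ is concave on the corresponding interval. Jensen's inequality for the law with density $W/\mathbb EW$ gives
$$\frac{\sigma_i(x)}{w_i(x)}\le\frac{\mathbb E[W\,U(T)]}{\mathbb EW}\le U(m),\qquad m:=\Big(\frac{\mathbb E[WT^\beta]}{\mathbb EW}\Big)^{1/\beta}\le\max\mathcal L.$$
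Thus $r_i(x)\le m$. By Hölder's inequality,
$$\mathbb E[WT^\beta]\le\big(\mathbb EW^{1/(1-\beta)}\big)^{1-\beta}(\mathbb ET)^\beta,$$
and so $m\le G_\beta(\theta)f_i$. □

The exponent $\beta$ can approach $\alpha$ only for small risk levels. Few rows can have a large risk, however, so those rows can be enumerated.

**Theorem 2** *Assume (A1)–(A3), and fix $\kappa>1$ and $K>\Gamma_\alpha(\kappa)$. There is a deterministic polynomial-time algorithm with risk factor $K$ on all instances with margin ratio at most $\kappa$.*

*Proof* Decreasing $K$ if necessary, assume that it is rational. Choose a rational $\delta\in(0,1]$ with
$$(1+\delta)^2(1+2\delta)\,\Gamma_\alpha(\kappa)\le K.$$
By Lemma 1, choose $\beta\in(\alpha,1)$ with $\Gamma_\beta(\kappa)\le(1+\delta)\Gamma_\alpha(\kappa)$. By (A2), choose a rational $\bar s\in(0,1/4)$ with $E\le\beta-1$ on $(0,2\bar s]$. None of these constants depends on the instance.

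Put $\epsilon'=\epsilon/K$. Let $\mathcal L$ consist of the numbers $(\delta\epsilon'/I)(1+\delta)^j$, $j=0,1,\dots$, up to the first one that is at least $\epsilon'$. Then $(1+\delta)\max\mathcal L\le(1+\delta)^2\epsilon'\le\epsilon$.

For each $H\subseteq[I]$ with $|H|\le1/\bar s$, and each choice of levels $s_i\in\mathcal L$ for $i\in H$, form the program
$$\begin{aligned}\min_{x\in S,\,f,\,\pi}\quad&c^\top x\\ \text{s.t.}\quad&\sigma_i(x)\le U(s_i)\,w_i(x)&&(i\in H),\\&\text{(6) holds with the levels }\mathcal L\cap(0,\bar s]&&(i\notin H),\\&\sum_{i\in H}s_i+\sum_{i\notin H}f_i\le(1+2\delta)\epsilon'.\end{aligned} \tag{7}$$
There are polynomially many such programs. Solve the linear program that Lemma 2 provides for each. Return the best solution found, or report failure if all are infeasible.

A returned point satisfies the row constraints of (7) with every level multiplied by $1+\delta$. By (A1) and Lemma 3(ii), its total risk is at most
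$$\Gamma_\beta(\kappa)(1+\delta)(1+2\delta)\epsilon'\le\epsilon.$$

Conversely, let $x\in S\cap Z_B(\epsilon')$, and round each $r_i(x)$ up to the nearest $s_i\in\mathcal L$. Then $s_i\le(1+\delta)r_i(x)+\delta\epsilon'/I$, so $\sum_is_i\le(1+2\delta)\epsilon'<1$. The set $H=\{i:s_i>\bar s\}$ therefore has at most $1/\bar s$ elements. By Lemma 3(i), $x$ is feasible in the corresponding program (7). The returned point thus costs at most $c^\top x$. □

**Remark 1** The exponent of the running time depends on $\bar s$ and can be large when $K$ is close to the threshold. No enumeration is needed if $E\le\beta-1$ on all of $(0,\epsilon]$. In that case (7), with $H=\emptyset$ and all levels allowed, attains any fixed factor above $\Gamma_\beta(\kappa)$. For Gaussian rows and $\epsilon\le0.01$, (3) permits $\beta=1/2$, and it permits $\beta\to0$ as $\epsilon\to0$.

**Remark 2** If the margins vary widely on $S$, one may add any bounds $\ell_i\le w_i(x)\le\kappa\ell_i$ to $S$. The algorithm then competes with every decision whose margins lie within these bounds.

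## 4 Matching hardness for bounded margin ratios

The loss in Lemma 3 arises because a row with an intermediate margin is charged as if it were a mixture of rows with extreme margins. We show that these two situations are NP-hard to tell apart. The starting point is the following consequence of the PCP and parallel repetition theorems.

**Theorem 3** ([3,19]) *For every $\delta'>0$ there is an integer $q$ for which the following problem is NP-hard. Given a bipartite multigraph with a relation $\Pi_e\subseteq[q]^2$ on each edge, distinguish the case in which some labeling of the vertices by $[q]$ satisfies all relations from the case in which every labeling satisfies at most a fraction $\delta'$ of them.*

**Lemma 4** *Fix a rational $\theta\in(0,1)$, a number $\delta\in(0,1)$ and an integer $I_0$. Given a polytope $S$ and linear forms $y_1,\dots,y_I:S\to[0,1]$ with $I\ge I_0$, it is NP-hard to distinguish the following cases.*

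*(a) At some point of $S$, exactly $\theta I$ forms equal one and the others equal zero.*

*(b) At every point of $S$, at least $(1-\delta)I$ forms lie in $[\theta-\delta,\theta+\delta]$.*

*Proof* Apply Theorem 3 with $\delta'=\delta^3$. A point of $S$ consists of a distribution $\lambda_v$ on $[q]$ for each vertex $v$, together with a distribution $\lambda_e$ on $\Pi_e$ for each edge $e=uv$ whose marginals are $\lambda_u$ and $\lambda_v$.

Write $\theta=j/d$. For each edge $e$ and each of the constantly many maps $\chi:[q]^2\to[d]$, introduce the form
$$y_{e,\chi}:=\sum_{p\in\Pi_e:\ \chi(p)\le j}\lambda_e(p).$$
For uniformly random $\chi$, this form has mean $\theta$ and variance $\theta(1-\theta)\|\lambda_e\|_2^2$.

A labeling that satisfies all relations gives point masses, and hence case (a).

Suppose instead that every labeling satisfies at most a fraction $\delta^3$ of the relations, and take any $\lambda\in S$. Label the vertices independently according to the $\lambda_v$. Edge $e=uv$ is then satisfied with probability
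$$\sum_{(a,b)\in\Pi_e}\lambda_u(a)\lambda_v(b)\ge\|\lambda_e\|_2^2.$$
So the average of $\|\lambda_e\|_2^2$ over the edges is at most $\delta^3$. The average of $(y_{e,\chi}-\theta)^2$ is then also at most $\delta^3$, and Markov's inequality gives (b). Repeating all forms equally often ensures $I\ge I_0$. □

**Theorem 4** *Assume (A1)–(A3), and fix $\kappa>1$ and $1\le K<\Gamma_\alpha(\kappa)$. For instances with margin ratio at most $\kappa$, it is NP-hard to distinguish*
$$S\cap Z_B(\epsilon/K)\ne\emptyset\qquad\text{from}\qquad S\cap Z_B(\epsilon)=\emptyset.$$
*This holds even if every $\xi_i$ is scalar and every $\sigma_i$ is positive on $S$. Consequently, no deterministic polynomial-time algorithm has risk factor $K$ on these instances unless* P = NP.

*Proof* Increasing $K$ if necessary, assume that it is rational.

First, we describe $U$ near zero. By (A2),
$$\frac{U'(\tau s)}{U'(s)}=\exp\int_1^\tau E(vs)\,\frac{dv}v\ \longrightarrow\ \tau^{\alpha-1}\qquad(s\downarrow0),$$
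uniformly for $\tau$ in compact subsets of $(0,\infty)$. Integrating, we obtain for every $\rho>0$
$$\frac{U(\rho s)-U(s)}{sU'(s)}\ \longrightarrow\ F(\rho):=\int_1^\rho\tau^{\alpha-1}d\tau. \tag{8}$$
For $\rho>1$ and $y\in[0,1]$, define $R_\rho(y)\in[1,\rho]$ by
$$F(R_\rho(y))=\frac{\kappa y}{1-y+\kappa y}\,F(\rho).$$

Second, we choose the constants. Take $\rho=\kappa^{1/(1-\alpha)}$, so that $\kappa\rho^\alpha=\rho$. If $\alpha>0$, then $R_\rho(y)^\alpha=(1-y+\rho y)/(1-y+\kappa y)$. If $\alpha=0$, then $R_\rho(y)=\kappa^{\kappa y/(1-y+\kappa y)}$. In both cases
$$\frac{R_\rho(\theta)}{1-\theta+\theta\rho}=G_\alpha(\theta).$$
Since $K<\Gamma_\alpha(\kappa)$, continuity provides rationals $\rho>1$ and $0<\delta<\theta<1$ such that, with $y_0=\theta-\delta$,
$$(1-\delta)^3R_\rho(y_0)>K(1-\theta+\theta\rho). \tag{9}$$
For all sufficiently small $s'>0$ we also have
$$\frac{(1-y_0)U(s')+\kappa y_0U(\rho s')}{1-y_0+\kappa y_0}>U\big((1-\delta)R_\rho(y_0)\,s'\big). \tag{10}$$
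To see this, subtract $U(s')$ from both sides and divide by $s'U'(s')$. By (8), the left side tends to $F(R_\rho(y_0))$ and the right side to the smaller number $F((1-\delta)R_\rho(y_0))$.

Third, we construct the rows. Take an instance from Lemma 4, and set
$$s=\frac{\epsilon}{KI(1-\theta+\theta\rho)},\qquad s'=(1-\delta)s.$$
Choose $I_0$ large enough that $\rho s\le\epsilon$ and (10) holds. By (A3), compute rationals $u_0\in[U(s'),U(s)]$ and $u_1\in[U(\rho s'),U(\rho s)]$. With $\mu_i=0$ and $\Sigma_i=1$, let row $i$ be
$$\big[(1-y_i)u_0+\kappa y_iu_1\big]\,\xi_i\ \le\ 1-y_i+\kappa y_i.$$
Its margin lies in $[1,\kappa]$, and the coefficient of $\xi_i$ is positive.

In case (a), the rows with $y_i=0$ have risk at most $s$, and those with $y_i=1$ have risk at most $\rho s$. The total risk is at most $Is(1-\theta+\theta\rho)=\epsilon/K$.

In case (b), every point of $S$ has at least $(1-\delta)I$ rows with $y_i\ge y_0$. The left side of (10) is increasing in $y_0$, so it is a lower bound on $\sigma_i/w_i$ for each of these rows. By (A1), each of them has risk greater than $(1-\delta)^2R_\rho(y_0)s$. The total risk exceeds $(1-\delta)^3R_\rho(y_0)Is$, which is greater than $\epsilon$ by (9). □

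## 5 Growing margin ratios

In this section we consider the moment and Gaussian models. We write $\Gamma$ for $\Gamma_{1/2}$ or $\Gamma_0$, respectively, and we let $\kappa$ depend on the instance.

### 5.1 Upper bounds

**Theorem 5** *In the moment and Gaussian models, there is a deterministic polynomial-time algorithm with risk factor $8I/\log_2I$ on all instances with $I\ge2$. If a bound $\kappa\ge2$ on the margin ratio is part of the input, there is one with risk factor $O(\min\{\Gamma(\kappa),I/\log I\})$.*

*Proof* Let $L=\lceil\log_2I\rceil$ and $\epsilon'=\epsilon L/(8I)$. Partition the rows into $L$ groups of size at most $2I/L$. For each vector of positive integers $(k_1,\dots,k_L)$ with sum at most $2L$, assign the level $s_i=k_g\epsilon'/L$ to every row $i$ in group $g$. Then minimize $c^\top x$ over $x\in S$ subject to $w_i(x)\ge0$ and $\sigma_i(x)\le U(s_i)w_i(x)$, using Lemma 2 with $\delta=1$. There are $\binom{2L}L\le4I^2$ such programs.

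Every solution obtained has total risk at most
$$2\sum_is_i\le2\cdot\frac{2I}L\cdot2\epsilon'=\epsilon.$$
Conversely, let $x\in S\cap Z_B(\epsilon')$, and let $R_g$ be its total risk in group $g$. Then $x$ is feasible for the vector $k_g=\lfloor LR_g/\epsilon'\rfloor+1$, whose sum is at most $2L$. This proves the first claim.

For the second claim, let $K\ge4$ be an integer to be chosen. Use program (7) with $\delta=1$, $H=\emptyset$ and all levels allowed. The proof of Theorem 2 shows that this has risk factor $K$ whenever some $\beta\in(0,1)$ satisfies
$$E\le\beta-1\ \text{ on }(0,4\epsilon/K]\qquad\text{and}\qquad6\,\Gamma_\beta(\kappa)\le K.$$

In the moment model, (2) and (4) show that $K=\lceil14\kappa\rceil$ and $\beta=3/4$ qualify.

In the Gaussian model, take $K$ between $C_0\kappa/\ln\kappa$ and $2C_0\kappa/\ln\kappa$, for a large absolute constant $C_0\ge42$. Then $4\epsilon/K\le2/(C_0\sqrt\kappa)$. The function $e^{z^2}(1-\Phi(z))$ is bounded away from zero for $z\ge0$. Hence, for $C_0$ large, $z=\Phi^{-1}(1-s)$ satisfies $z^2\ge5+\frac12\ln\kappa$ whenever $s\le4\epsilon/K$. By (3), we may take $\beta=3/(6+\frac12\ln\kappa)$. Then $\beta/(1-\beta)\le6/\ln\kappa$, and (4) gives $\Gamma_\beta(\kappa)\le7\kappa/\ln\kappa$.

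In both models $K=O(\Gamma(\kappa))$. Run this algorithm if $K\le8I/L$, in which case all levels are inverse polynomial in $I$. Otherwise run the first algorithm. □

### 5.2 A polytope for the clique problem

The reduction of Section 4 uses too many rows to give a matching lower bound. We need a polytope in which a solution of the underlying hard problem makes only $O(\log I)$ forms nonzero. The idea is to keep local distributions on a constant number of hashes of that solution. If no solution exists, one of the hashes must have a widely spread distribution.

Fix a power of two $t\ge2$, and consider a graph on the vertex set $[\nu]$, with $\nu$ large in terms of $t$. Let $2\le B\le\nu$ be an integer, and set
$$\gamma=t^{-4},\quad M=16\nu,\quad Q=M^4,\quad\Omega=[Q],\quad D_0=6t^5,\quad D=32\lceil\log_2Q\rceil.$$
Choose independent, uniformly random maps
$$g_1,\dots,g_{D_0}:\Omega^2\to\Omega,\qquad h_1,\dots,h_D:\Omega\to[B].$$

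**Lemma 5** *For $\nu$ sufficiently large, the following properties both hold with probability at least $0.9$.*

*(P1) For every random element $Y$ of $\Omega^2$ taking at most $M^2$ values, there are an index $j$ and a map $\psi:\Omega\to\Omega^2$ with $\mathbb P\{\psi(g_j(Y))\ne Y\}\le\gamma/t$.*

*(P2) For every $\mathcal B\subseteq[D]\times[B]$ with $|\mathcal B|\ge DB/2$, fewer than $M$ elements $\omega\in\Omega$ satisfy $|\{j:(j,h_j(\omega))\in\mathcal B\}|<D/4$.*

*Proof* Fix $A\subseteq\Omega^2$ of size $a\le M^2$, and reveal the $D_0a$ values of the maps $g_j$ on $A$ one at a time. Each value repeats an earlier value of the same map with conditional probability at most $a/Q\le Q^{-1/2}$. The probability of at least $6a$ repetitions is therefore at most $2^{D_0a}Q^{-3a}$. There are at most $Q^{2a}$ sets of size $a$. So, except with probability $\sum_{a\ge1}(2^{D_0}/Q)^a=o(1)$,
$$\frac1{D_0}\sum_j|g_j(A)|\ge(1-\gamma/t)|A|\qquad\text{whenever }|A|\le M^2. \tag{11}$$

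Let $p$ be the probability mass function of $Y$. Decode $g_j(Y)$ by choosing a most likely preimage. The success probability is
$$\sum_{\omega}\ \max_{y:\,g_j(y)=\omega}p(y)=\int_0^1\big|g_j(\{p>\tau\})\big|\,d\tau.$$
By (11), its average over $j$ is at least $(1-\gamma/t)\int_0^1|\{p>\tau\}|\,d\tau=1-\gamma/t$. This proves (P1).

For fixed $\mathcal B$ and $\omega$, the count in (P2) is a sum of $D$ independent indicators, and its mean is at least $D/2$. By Hoeffding's inequality, it is below $D/4$ with probability at most $e^{-D/8}$. These events are independent across $\omega$. Since $B\le M/16$ and $\ln Q\le D/32$, property (P2) fails with probability at most
$$2^{DB}Q^Me^{-DM/8}\le e^{-DM/32}=o(1).\qquad\square$$

Arrange the dyadic subintervals $J$ of $[t]$ in a binary tree. To each $J$ we attach a set $V_J$ of *sketches*, which are labeled maps $[\nu]^J\to\Omega$.

- A leaf has one sketch, the inclusion $[\nu]\to\Omega$.
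- If $J$ has children $J'$ and $J''$, then $V_J$ has one sketch for each triple $(j,v',v'')\in[D_0]\times V_{J'}\times V_{J''}$, namely
$$v(a',a'')=g_j\big(v'(a'),v''(a'')\big).$$

Let $V$ be the set of all sketches. Its size depends only on $t$. When a sketch is applied to a longer tuple, the tuple is first restricted to the sketch's interval.

Under (P1), every random element $Y$ of $[\nu]^J$ with at most $M^2$ values admits $v\in V_J$ and $\psi:\Omega\to[\nu]^J$ such that
$$\mathbb P\{\psi(v(Y))\ne Y\}\le(|J|-1)\gamma/t\le\gamma. \tag{12}$$
This is immediate at a leaf. At an internal node, choose $v'$ and $v''$ for the two halves of $Y$ by induction, apply (P1) to $(v'(Y),v''(Y))$, and add the three error probabilities.

We now define the polytope $S$. For each nonempty $X\subseteq V$ with $|X|\le5$, a point of $S$ specifies a probability distribution $\lambda_X$ of a vector $(z_v)_{v\in X}\in\Omega^X$. The following linear constraints are imposed.

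1. If $X'\subseteq X$, then $\lambda_{X'}$ is the marginal of $\lambda_X$.
2. For each sketch $v=(j,v',v'')$, the equation $z_v=g_j(z_{v'},z_{v''})$ has probability one.
3. For distinct leaf sketches $u$ and $v$, with probability one $z_u$ and $z_v$ are adjacent vertices of the graph.

For fixed $t$, this description has $O(Q^5)$ variables and constraints. A point of $S$ assigns a well-defined probability to any event that involves at most five of the $z_v$. A joint distribution of all the $z_v$ need not exist, and we do not use one.

**Lemma 6** *Suppose that (P1) holds and that the graph has no clique of size $t$. Then, at each point of $S$, some sketch $v$ satisfies*
$$\mathbb P\{z_v\notin A\}>\gamma\qquad\text{for every }A\subseteq\Omega\text{ with }|A|\le M.$$

*Proof* Suppose to the contrary that every $v$ has a set $A_v$ of size at most $M$ with $\mathbb P\{z_v\notin A_v\}\le\gamma$. Put $\delta_0=0$ and $\delta_{k+1}=4\delta_k+2\gamma$, so that $\delta_k=\frac23\gamma(4^k-1)$.

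We claim that each interval $J$ of length $2^k$ has a sketch $u\in V_J$ and a map $\phi:\Omega\to[\nu]^J$ with at most $M$ values such that
$$\mathbb P\{z_v\ne v(\phi(z_u))\}\le\delta_k \tag{13}$$
for every sketch $v$ attached to $J$ or to a descendant of $J$.

At a leaf, let $\phi$ be the identity on $[\nu]$ and constant elsewhere. Then (13) follows from constraint 3.

Let $J$ have length $2^{k+1}$, and let $(u',\phi')$ and $(u'',\phi'')$ be the pairs obtained for its children. The random tuple
$$Y=\big(\phi'(z_{u'}),\phi''(z_{u''})\big)$$
takes at most $M^2$ values. For a sketch $v$ strictly below $J$, the induction hypothesis gives $\mathbb P\{z_v\ne v(Y)\}\le\delta_k$. For $v=(j,v',v'')\in V_J$, use constraint 2 and a union bound in the distribution indexed by $\{u',u'',v,v',v''\}$. In both cases,
$$\mathbb P\{z_v\ne v(Y)\}\le2\delta_k. \tag{14}$$

Choose $u\in V_J$ and $\psi$ for $Y$ by (12). Let $\phi$ agree with $\psi$ on $A_u$ and take a fixed value from $\psi(A_u)$ elsewhere. Then $\phi$ has at most $M$ values. In the distribution indexed by $\{u',u'',u\}$,
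$$\mathbb P\{\phi(z_u)\ne Y\}\le\mathbb P\{z_u\notin A_u\}+\mathbb P\{z_u\ne u(Y)\}+\mathbb P\{\psi(u(Y))\ne Y\}\le2\delta_k+2\gamma.$$
Combining this with (14) in the distribution indexed by $\{u',u'',u,v\}$ proves (13) with $\delta_{k+1}$.

At the root, the error in (13) is less than $t^2\gamma$. By constraint 3, any two given entries of $\phi(z_u)$ fail to be adjacent with probability less than $2t^2\gamma$. These $\binom t2$ events depend on $z_u$ alone, so their union has probability less than $t^4\gamma=1$. Some value of $\phi$ is therefore a clique of size $t$, a contradiction. □

Put $N=DB$ and $C=4|V|/\gamma$, and note that $C$ depends only on $t$. Define $N$ linear forms on $S$ by
$$y_{jb}:=\frac{4B}\gamma\sum_{v\in V}\mathbb P\{h_j(z_v)=b\}\in[0,CB],\qquad(j,b)\in[D]\times[B].$$

**Lemma 7** *If the graph has a clique of size $t$, then at some point of $S$ at most $CD$ forms are nonzero. If it has none, and (P1) and (P2) hold, then at every point of $S$ at least $N/2$ forms have value at least one.*

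*Proof* Evaluating all sketches on an ordered clique gives a point of $S$ made of point masses. At this point, each pair $(v,j)$ contributes to only one form. This proves the first statement.

For the second, suppose that $\mathcal B=\{(j,b):y_{jb}<1\}$ has at least $N/2$ elements. Let $A$ be the set of exceptional elements in (P2), and let $v$ be the sketch from Lemma 6. Then
$$\sum_{(j,b)\in\mathcal B}y_{jb}\ge\frac{4B}\gamma\cdot\frac D4\cdot\mathbb P\{z_v\notin A\}>N.$$
This is impossible, because the sum has at most $N$ terms, each less than one. □

### 5.3 The lower bound

The *randomized exponential time hypothesis* states that, for some $c>0$, no bounded-error randomized algorithm solves 3-SAT on $m$ variables in time $O(2^{cm})$. By [14], it implies the same statement for 3-coloring of graphs on $m$ vertices.

We use one standard consequence: there is no exponent $a$ such that, for every fixed power of two $t$, cliques of size $t$ can be detected in randomized time $O(\nu^a)$. Indeed, split the $m$ vertices of a coloring instance into $t$ nearly equal blocks. Form a graph whose vertices are the proper colorings of single blocks, and join compatible colorings of different blocks. This graph has at most $t\,3^{\lceil m/t\rceil}$ vertices, and it has a clique of size $t$ exactly when the original graph is 3-colorable. Taking $t$ large in terms of $a$ would contradict the hypothesis.

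**Theorem 6** *Assume the randomized exponential time hypothesis. Let $\kappa(I)\to\infty$ be integer valued and computable in time polynomial in $I$. In the moment and Gaussian models, no randomized polynomial-time algorithm has risk factor*
$$o\big(\min\{\Gamma(\kappa(I)),\ I/\log I\}\big)$$
*on instances with $I$ rows and margin ratio at most $\kappa(I)$. In particular, none has risk factor $o(I/\log I)$ on unrestricted instances.*

*Proof* Suppose that such an algorithm exists, with risk factor $K(I)$. Fix a power of two $t$, and take a graph on $\nu$ vertices with $\nu$ large. Set $I=D\nu$, so that $\nu=\Theta(I/\log I)$.

First, we choose $B$. Define
$$A_B=\tfrac14\ \text{ in the moment model},\qquad A_B=1/\lceil\log_2B\rceil\ \text{ in the Gaussian model}.$$
Let $B$ be the largest integer in $[2,\nu]$ with $1+CB/A_B\le\kappa(I)$. Such an integer exists for large $\nu$. By Lemma 1, there is a constant $c_t>0$ such that
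$$B\ge c_t\min\{\Gamma(\kappa(I)),\ I/\log I\}. \tag{15}$$

Put $s=8/N$, which tends to zero as $\nu$ grows. We claim that
$$A_B\big[U(s/4)-U(s/(2B))\big]\le U(s/2)-U(s/4). \tag{16}$$
In the moment model, this follows from $U(s/2)\ge\sqrt2\,U(s/4)$. In the Gaussian model, (3) shows that $\tau U'(\tau)$ is nondecreasing for small $\tau$. Let $m$ be its value at $s/4$. The bracket in (16) is at most $m\ln(B/2)$, and the right side is at least $m\ln2$. This proves (16).

Second, we construct the instance. Build $S$ and the $N$ forms of Section 5.2. If $S$ is empty, the graph has no clique of size $t$ and we stop. Otherwise compute rationals
$$u_0\in[U(s/(2B)),U(s/B)],\qquad u_1\in[U(s/2),U(s)].$$
For each form $y_i$, introduce a row with $\mu_i=0$ and $\Sigma_i=1$:
$$(A_Bu_0+u_1y_i)\,\xi_i\le A_B+y_i.$$
Add $I-N$ rows of the form $0\cdot\xi_i\le1$, which carry no risk. The margin ratio is at most $1+CB/A_B\le\kappa(I)$.

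Third, we compare the two cases. A row with $y_i=0$ has risk at most $s/B$, and every row has risk at most $s$. If the graph has a clique of size $t$, Lemma 7 therefore gives a point with total risk at most
$$\frac{Ns}B+CDs=\frac{8(1+C)}B.$$
By (15) and the assumption on $K(I)$, this is at most $\epsilon/K(I)$ for large $\nu$. The algorithm must then return a point.

Suppose that the graph has no such clique and that (P1) and (P2) hold. At each point of $S$, at least $N/2$ rows have $y_i\ge1$. For each of these rows, (16) gives
$$\frac{\sigma_i}{w_i}\ge\frac{A_BU(s/(2B))+U(s/2)}{A_B+1}\ge U(s/4).$$
Since $U$ is strictly increasing, (A1) gives $r_i\ge s/4$. The total risk is at least $Ns/8=1>\epsilon$, so the algorithm must report failure.

Repeating the algorithm a constant number of times and taking a majority decides the clique problem with bounded error. The construction and the algorithm together take time $O(\nu^a)$. The hidden constant depends on $t$, but the exponent $a$ does not. This contradicts the hypothesis. For the last statement of the theorem, take $\kappa(I)=I^2$. □

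**Remark 3** The orders in Theorems 5 and 6 also hold for an ordinary joint chance constraint with independent Gaussian rows, when Definition 1 is stated with the true violation probability. That probability lies between $1-\exp(-\sum_ir_i)$ and $\sum_ir_i$. The upper bounds therefore change by at most a factor of two. In the negative instances above, every point has violation probability at least $1-e^{-1}>\epsilon$.

## 6 Conclusion

We have quantified the extent to which the risk allocation in a Bonferroni approximation can be optimized in polynomial time. For a fixed margin ratio, the threshold is the constant $\Gamma_\alpha(\kappa)$ unless P = NP. It is approached by convexifying each row separately, after enumerating a bounded number of rows. For growing margin ratios in the moment and Gaussian models, the threshold follows $\Gamma_\alpha(\kappa)$ up to a constant factor until it reaches $I/\log I$, assuming the randomized exponential time hypothesis.

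Two questions remain open here. One is whether the factor $\Gamma_\alpha(\kappa)$ itself is attainable. The other is which structural assumptions on $S$ allow smaller factors.
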